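# On Counting Locally Maximum Rank One Underapproximations for Positive Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of finding the heaviest rank one matrix lying under a positive $I\times J$ table may have several local maxima. We ask how many. For a table drawn uniformly from the probability simplex, the mean number is exactly

$$\frac{I!\,J!\,(I+J-2)!}{(2I+2J-4)!}\times\#\{\text{rooted planar maps with } I \text{ vertices and } J \text{ faces}\}.$$

For $N\times N$ tables this is asymptotic to $\sqrt{2/5}\,(9/4)^{N-1}$. In the same model we find the mean number of Kuhn–Tucker points of every index, together with the mean distribution of their weights. We also show that, with probability tending to one, the number of local maxima is superpolynomial in $\min(I,J)$. Over all positive tables, the largest possible number of local maxima is exactly $\binom{I+J-2}{I-1}$.

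---

**Given:** An $I\times J$ table $P$ with positive entries of total one, where $I,J\ge2$. Following Levin [7], consider the representations $P=\pi rs'+(1-\pi)D$, with $r,s$ positive probability vectors and $D\ge 0$. Let $\pi^*$ be the largest possible weight $\pi$.

**Problem:** Levin observed that the Kuhn–Tucker conditions do not identify $\pi^*$, and that the output of his ascent algorithm varies with its starting point. How many local maxima and Kuhn–Tucker points are there, for a random table and for the worst table? How high do they lie?

**Equivalent problem:** Scaling the table changes neither count, so let $X$ be any positive table. Call a positive rank one matrix $U=RS'$ *feasible* if $U\le X$, and maximize $w(U)=\sum U_{ij}$. Write $U=w\,rs'$, so that $\pi=w/\sum X_{ij}$. The maximum $w^*$ is attained: it is attained among nonnegative matrices of rank at most one, and a zero row or column can always be raised.

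**Formulation on a polyhedron:** Put $x_i=\log R_i$ and $y_j=\log S_j$, modulo the direction $(1,\dots,1,-1,\dots,-1)$. The feasible set becomes the polyhedron

$$Q(X)=\{(x,y):x_i+y_j\le\log X_{ij}\text{ for all } i,j\}$$

of dimension $I+J-1$. The objective $w=\sum\exp(x_i+y_j)$ is strictly convex, and $d\log w=\sum r_i\,dx_i+\sum s_j\,dy_j$.

The *active graph* of $U$ has the rows and columns as nodes, and the cells with $U_{ij}=X_{ij}$ as edges. A feasible $U$ is a *Kuhn–Tucker point* if there are multipliers $\lambda_{ij}\ge0$, vanishing off the active graph, such that

$$\lambda_{i+}=r_i,\qquad \lambda_{+j}=s_j. \tag{1}$$

These are the conditions of [7], normalized to total one. They imply

$$d\log w=\sum\lambda_{ij}(dx_i+dy_j). \tag{2}$$

Call $X$ *generic* if every active graph is a forest. An active cycle forces an alternating product of entries to equal one, so almost every table is generic. For generic $X$, a Kuhn–Tucker point has *index* $k$ if its active graph has $k+1$ components. It then has $I+J-1-k$ active constraints and lies in the relative interior of a $k$-dimensional face. We use four elementary facts.

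(i) A local maximum is a Kuhn–Tucker point and a vertex of $Q(X)$. [The constraints are linear and $w$ is strictly convex.]

(ii) A given active graph belongs to at most one Kuhn–Tucker point. [By (2), that point minimizes $w$ on the affine space defined by its active constraints.]

(iii) A Kuhn–Tucker point whose active graph is a spanning tree with positive multipliers is a strict local maximum. [By (2), every nonzero feasible direction has negative derivative.]

(iv) A face is bounded exactly when its active graph has no isolated node [5, §§3–4]. By (1), this holds for the face of any Kuhn–Tucker point.

The quantity $1-\pi^*$ is now known as the mixture index of fit for independence, after Rudas, Clogg and Lindsay [10]. Pearson and Lladser [9] reduce the corresponding problem for binary arrays to a search over vertices of polyhedra. Develin and Sturmfels [5, §4] counted the bounded faces of $Q(X)$ for generic $X$, and their work supplies the upper bounds in Theorem 2. I know of no earlier determination of how many of these faces carry a local maximum or a Kuhn–Tucker point, on average or in the worst case.

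We treat the mean first, then the worst case, and finally a lower bound that holds for most tables.

## Explicit solution for random tables.

Let $L$ be the number of local maxima, and $K_k$ the number of Kuhn–Tucker points of index $k$.

A *rooted planar map* is a connected graph embedded in the oriented sphere, up to deformation, with one distinguished directed edge. Loops and multiple edges are allowed. Let $M_{I,J}$ count those with $I$ vertices and $J$ faces, with $M_{1,1}=1$ for the map without edges. Define power series $\alpha,\beta$ in $a,b$, with zero constant terms, by

$$\alpha=a+\alpha^2+2\alpha\beta,\qquad \beta=b+\beta^2+2\alpha\beta. \tag{3}$$

The enumeration of Tutte [12] and Arquès [1, 2] states that

$$M(a,b):=\sum_{I,J\ge1}M_{I,J}\,a^Ib^J=\alpha\beta(1-2\alpha-2\beta). \tag{4}$$

**Theorem 1.** *Let $P$ be uniform on the simplex of $I\times J$ probability tables. Then $L=K_0$ almost surely, and*

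$$E\,L=\frac{I!\,J!\,(I+J-2)!}{(2I+2J-4)!}\;M_{I,J}. \tag{5}$$

*More generally, for $0\le k<\min(I,J)$ and $\ell=I+J-1-k$,*

$$E\,K_k=\frac{I!\,J!\;2^{k+1}\,\ell!}{(k+1)!\,(2\ell)!}\;[a^Ib^J]\,(\alpha\beta)^{k+1}. \tag{6}$$

*For every Borel set $A$, the mean number of Kuhn–Tucker points of index $k$ with $\pi\in A$ is*

$$E\,K_k\cdot\Pr\{\mathrm{Beta}(\ell,\,IJ-\ell)\in A\}. \tag{7}$$

The first square cases follow. The last column comes from Theorem 2.

| Table | $M_{I,J}$ | Mean of $L$ | Largest $L$ |
|---|---|---|---|
| $2\times2$ | 5 | 5/3 | 2 |
| $3\times3$ | 164 | 123/35 | 6 |
| $4\times4$ | 8885 | 1777/231 | 20 |

**Proof.** Write $P=X/\sum X_{ij}$, where the $X_{ij}$ are independent standard exponential variables. We parametrize the table by one of its Kuhn–Tucker points. This is the Kac–Rice principle, used for example in [8] for Nash equilibria and in [3] for spin glasses. Here the multipliers turn out to be the right coordinates.

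Fix a spanning forest $F$ with $\ell$ edges, $k+1$ components and no isolated node. Let $d_v$ be the degree of node $v$, and let $E_F$ be the event that some Kuhn–Tucker point has active graph $F$. On this event put

$$\mu=\sqrt w\,\lambda\in\mathbb R^F,\qquad \Delta=(X_{ij}-U_{ij})_{(i,j)\notin F}.$$

Write $m_v=\sum_{e\ni v}\mu_e$, and let $|\cdot|$ denote the sum of the coordinates of a vector. By (1),

$$U_{ij}=m_im_j,\qquad w=|\mu|^2. \tag{8}$$

**Lemma 1.** *On $E_F$, all coordinates of $\mu$ are almost surely positive. The law of $(\mu,\Delta)$ restricted to $E_F$ has density $h_F(\mu)\exp(-|\mu|^2-|\Delta|)$ on the positive orthant, where*

$$h_F(\mu)=\prod_{C}2|\mu_C|\;\prod_v m_v^{\,d_v-1}$$

*and $\mu_C$ is the restriction of $\mu$ to a component $C$ of $F$.*

**Proof.** Given positive $\mu$ and $\Delta$, put $X_{ij}=m_im_j$ on $F$ and $X_{ij}=m_im_j+\Delta_{ij}$ off $F$. Then (8) defines a Kuhn–Tucker point for $X$, with active graph $F$ and multipliers $\mu/|\mu|$.

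This polynomial map $(\mu,\Delta)\mapsto X$ is injective. Indeed, $X$ and $F$ determine $U$ by (ii), and the margins (1) determine $\lambda$ on a forest. Its image is all of $E_F$, apart from tables for which some $\mu_e=0$. Those tables lie in the images of finitely many hyperplanes and form a null set.

Since $\sum X_{ij}=|\mu|^2+|\Delta|$, it remains to compute the Jacobian. It is block triangular, with an identity block for $\Delta$. For $e,f\in F$,

$$\frac{\partial\log X_e}{\partial\mu_f}=\sum_{v\in e\cap f}\frac1{m_v}=\big(B'\,\mathrm{diag}(1/m_v)\,B\big)_{ef},$$

where $B$ is the unsigned node–edge incidence matrix of $F$.

A maximal minor of $B$ omits $k+1$ nodes. If it retains a whole component, it vanishes, because that component is bipartite. Otherwise it omits one node from each component, and expansion along leaves shows that it is $\pm1$. By the Cauchy–Binet formula,

$$\det\big(B'\,\mathrm{diag}(1/m_v)\,B\big)=\prod_v\frac1{m_v}\;\prod_C\sum_{v\in C}m_v=\prod_v\frac1{m_v}\;\prod_C2|\mu_C|.$$

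Multiplication by $\prod_{e\in F}X_e=\prod_vm_v^{d_v}$ gives $h_F$. ∎

For a tree $T$ with at least one edge, define

$$W(T)=\int_{\mu>0}\prod_vm_v^{\,d_v-1}\exp(-|\mu|)\,d\mu.$$

Let $\Theta=a\,\partial_a+b\,\partial_b$, the operator that multiplies $a^Ib^J$ by $I+J$.

**Lemma 2.** *For $I,J\ge1$, the sum of $W(T)$ over the spanning trees of the complete bipartite graph on $I$ rows and $J$ columns is $I!\,J!\,M_{I,J}$. Moreover,*

$$(2\Theta-3)M=\alpha\beta. \tag{9}$$

**Proof.** Put $u=\alpha+\beta$. Differentiating (3) gives

$$da=(1-2u)\,d\alpha-2\alpha\,d\beta,\qquad db=(1-2u)\,d\beta-2\beta\,d\alpha. \tag{10}$$

Comparison with (4) shows that

$$dM=\beta\,da+\alpha\,db. \tag{11}$$

Hence $\Theta M=a\beta+b\alpha=\alpha\beta(2-3u)$. This proves (9), and also

$$(\Theta-1)M=\alpha\beta(1-u). \tag{12}$$

Now consider labelled trees rooted at a row, with an extra half-edge of weight $x$ attached to the root. Give every node the factor $m_v^{d_v-1}$, counting the half-edge in the root's $m_v$ and $d_v$. Integrate each ordinary edge weight $y$ against $\exp(-y)\,dy$. Let $f(x)$ be the resulting exponential generating function, with $a$ marking rows and $b$ marking columns. Define $g(x)$ likewise for trees rooted at a column.

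Both are formal series in $a,b$ whose coefficients are polynomials in $x$. Splitting at the root gives

$$f(x)=a\sum_{n\ge0}\frac1{n!}\int(x+y_1+\dots+y_n)^n\prod_{q=1}^n g(y_q)\exp(-y_q)\,dy_q .$$

Equivalently,

$$f(x)=a\sum_{n\ge0}[t^n]\,\exp(tx)\,G(t)^n,\qquad G(t)=\int_0^\infty g(y)\exp(ty-y)\,dy. \tag{13}$$

There is a symmetric equation for $g$. By induction on total degree in $a,b$, the pair of equations has a unique solution. We claim that it is

$$f(x)=\alpha(1-u)\exp(\beta x),\qquad g(x)=\beta(1-u)\exp(\alpha x). \tag{14}$$

For this $g$ we have $G(t)=\beta(1-u)/(1-\alpha-t)$, so $G(\beta)=\beta$ and $G'(\beta)=\beta/(1-u)$. Lagrange's formula states that

$$\sum_{n\ge0}[t^n]\,H(t)G(t)^n=\frac{H(\tau)}{1-G'(\tau)},\qquad\text{where }\tau=G(\tau).$$

It applies formally because $G$ vanishes at $a=b=0$. The right side of the first equation in (13) therefore equals

$$\frac{a(1-u)\exp(\beta x)}{1-\alpha-2\beta}=\alpha(1-u)\exp(\beta x),$$

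by (3). The symmetric equation is checked in the same way, and (14) follows.

A tree with a marked edge is obtained by joining a row-rooted tree to a column-rooted tree along their half-edges. Such trees, weighted by $W$, have exponential generating function

$$\int_0^\infty f(x)g(x)\exp(-x)\,dx=\alpha\beta(1-u).$$

Each tree has $I+J-1$ edges to mark, so comparison with (12) finishes the proof. ∎

We can now evaluate the means. The polynomial $h_F$ is homogeneous of degree $\ell$ in $\ell$ variables. Conditionally on $E_F$, Lemma 1 shows that $t=|\mu|$ has density proportional to $t^{2\ell-1}\exp(-t^2)$. Thus

$$w\sim\mathrm{Gamma}(\ell),\qquad|\Delta|\sim\mathrm{Gamma}(IJ-\ell),\quad\text{independently}. \tag{15}$$

Since $\pi=w/(w+|\Delta|)$, summation over $F$ proves (7).

Replacing $\exp(-t^2)$ by $\exp(-t)$ changes the radial integral from $(\ell-1)!/2$ to $(2\ell-1)!$. After this replacement the integral factors over components:

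$$\Pr(E_F)=\frac{\ell!}{(2\ell)!}\int h_F(\mu)\exp(-|\mu|)\,d\mu=\frac{\ell!}{(2\ell)!}\prod_C2(2\ell_C-1)W(C).$$

Here $\ell_C$ is the number of edges of $C$. The factor $2\ell_C-1$ comes from the extra power of $|\mu_C|$ in the radial integral for $C$.

By Lemma 2, components with these weights have exponential generating function $2(2\Theta-3)M=2\alpha\beta$. Forests with $k+1$ components therefore have generating function $(2\alpha\beta)^{k+1}/(k+1)!$, which proves (6).

Finally, $L=K_0$ almost surely by (i), (iii) and Lemma 1. Taking $k=0$ in (6) and using (9) gives (5). Q.E.D.

[nb: The $2\times2$ case can be checked directly. Both vertices are local maxima when both entries on one diagonal exceed the geometric mean of the other two. This has probability $2E\exp(-2\sqrt{X_{12}X_{21}})=2/3$, so $E\,L=5/3$.]

**Corollary 1.** *For uniform $2\times J$ tables, $E\,L=4^J/\binom{2J}{J}-1$. For uniform $N\times N$ tables, as $N\to\infty$,*

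$$E\,L\sim\sqrt{2/5}\;(9/4)^{N-1}.$$

**Proof.** At $a=0$ we have $\alpha=0$ and $1-2\beta=\sqrt{1-4b}$. By (10) and (11),

$$2\sum_JM_{2,J}\,b^J=\frac{2\beta}{(1-2\beta)^2}=\frac1{1-4b}-\frac1{\sqrt{1-4b}}.$$

Together with (5), this gives the first assertion.

There are $2\cdot3^n(2n)!/(n!\,(n+2)!)$ rooted planar maps with $n$ edges [11]. Let $\phi_N$ be the fraction of those with $2N-2$ edges that have $N$ vertices. Then (5) reads

$$E\,L=2\cdot9^{N-1}\,\phi_N\Big/\binom{2N}N .$$

We estimate $\phi_N$ by the standard local limit method [6, Chapter IX]. Set $a=z\exp(\mathrm i\theta)$ and $b=z\exp(-\mathrm i\theta)$, and let $v_n(\theta)=[z^n]\,\alpha\beta$. By (9), $\phi_N$ is the average of $v_{2N}(\theta)/v_{2N}(0)$ over the half-turn centered at $\theta=0$. The average of $\cos^{2N}\theta$ over the same interval is $4^{-N}\binom{2N}N$.

The series $\alpha,\beta$ have nonnegative coefficients, and both equal $(1-\sqrt{1-12z})/6$ at $a=b=z$. Hence $|\alpha|,|\beta|\le1/6$ for $|a|,|b|\le1/12$. The inequalities are strict unless $a=b=1/12$, because $\alpha$ contains the monomials $a,a^2,ab$, and symmetrically for $\beta$.

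The determinant $(1-2u)^2-4\alpha\beta$ of (10) is therefore nonzero at every other point of this closed bidisc, and $\alpha,\beta$ continue analytically across those points. By compactness, values of $\theta$ bounded away from zero contribute an exponentially small amount to $\phi_N$.

Near the exceptional point, adding and subtracting the equations (3) gives

$$\Psi(z,u,\theta):=u-\tfrac32u^2-\frac{2z^2\sin^2\theta}{(1-u)^2}-2z\cos\theta=0.$$

At $(1/12,1/3,0)$ we have $\Psi=\Psi_u=0$, $\Psi_{uu}=-3$ and $\Psi_z=-2$. By Weierstrass preparation, $u$ has a square root singularity at a point $z=\rho(\theta)$ analytic in $\theta$. Solving $\Psi=\Psi_u=0$ gives

$$\rho(\theta)=\tfrac1{12}\big(1+\tfrac5{16}\theta^2+O(\theta^4)\big).$$

The series $\alpha\beta=(u-u^2-a-b)/2$ inherits this singularity, since $1-2u\ne0$ there. Singularity analysis yields, uniformly for small $\theta$,

$$v_n(\theta)=c(\theta)\,n^{-3/2}\rho(\theta)^{-n}\big(1+O(1/n)\big),$$

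with $c$ continuous and $c(0)\ne0$. By Laplace's method, the two averages are asymptotic to those of $\exp(-5N\theta^2/8)$ and $\exp(-N\theta^2)$ respectively. Their ratio tends to $\sqrt{8/5}$, so $E\,L\sim2\cdot9^{N-1}4^{-N}\sqrt{8/5}$. Q.E.D.

**Corollary 2.** *Fix $\varepsilon>0$. For uniform $P$, with probability tending to one as $I+J\to\infty$,*

$$1-\varepsilon\le\frac{\pi^*}{1/I+1/J}\le3.$$

*For square tables, $3$ may be replaced by $2.2$.*

**Proof.** Use the exponential table $X$, whose total is $(1+o(1))IJ$ in probability.

For the lower bound take Levin's initial value: $r$ is the normalized first column, and $S_j=\min_iX_{ij}/r_i$. Given the first column, $S_2,\dots,S_J$ are independent standard exponentials. So this point has $w\sim\mathrm{Gamma}(I+J-1)$.

For the upper bound, (15) and Chernoff's inequality give, for $c>1$,

$$\Pr\{w^*>c(I+J)\}\le E\,L\cdot\exp\{-(I+J)(c-1-\log c)\}. \tag{16}$$

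We have $L\le2^{I+J}$ by Theorem 2 below, so (16) tends to zero for $c=2.9$. For square tables use Corollary 1 and $c=2.19$, for which $c-1-\log c>\log(3/2)$. Q.E.D.

[nb: The initial value has the same Gamma law as appears in (15) for $k=0$. So, pooled over all tables, the local maxima lie no higher than the point from which the algorithm starts.]

## Explicit solution for the worst tables.

**Theorem 2.** *Every positive $I\times J$ table has $L\le\binom{I+J-2}{I-1}$. Every generic one has*

$$K_k\le\frac{(I+J-2-k)!}{(I-1-k)!\,(J-1-k)!\,k!}\qquad(0\le k<\min(I,J)). \tag{17}$$

*For each $I,J$ there is a generic table attaining all these bounds at once.*

**Proof.** We use two results of [5, §4]. First, the vertices of $Q(X)$ correspond to the maximal cells of a regular subdivision of the product of simplices of dimensions $I-1$ and $J-1$. These cells are lattice polytopes, and the product has normalized volume $\binom{I+J-2}{I-1}$. Second, for generic $X$, the number of bounded $k$-faces of $Q(X)$ is the right side of (17). The upper bounds now follow from (i), (ii) and (iv).

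For equality, put $\eta=1/(2(I+J))$. Choose entries in $(0,1]$ so that, for any two distinct cells,

$$\text{smaller entry}\le\eta\cdot(\text{larger entry})^2. \tag{18}$$

The entries may be placed in any order. Widely separated heights are the usual way to produce pulling triangulations [4]. What we need to show is that they also make every multiplier positive.

**Lemma 3.** *Under (18), no path of three active edges has its smallest entry in the middle. In particular, $X$ is generic.*

**Proof.** If $(i',j),(i,j),(i,j')$ were such a path, then

$$U_{i'j'}=X_{i'j}X_{ij'}/X_{ij}\ge1/\eta>X_{i'j'},$$

contrary to feasibility. The smallest edge of an active cycle would be the middle of such a path. ∎

For a component $C$, let $r(C)$ and $s(C)$ be the sums of $r$ over its rows and of $s$ over its columns.

**Lemma 4.** *Assume (18). If a component $C$ of an active graph has $r(C)=s(C)=\gamma>0$, then the equations (1) on $C$ have a strictly positive solution.*

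**Proof.** Let $e_0=(i_0,j_0)$ carry the largest entry $X_0$ in $C$. By Lemma 3, the entries decrease along every path that begins with $e_0$. Removing $e_0$ leaves two trees, rooted at $i_0$ and $j_0$. Let $e(v)$ be the edge from $v$ to its parent, with $e(i_0)=e(j_0)=e_0$. Put $z_i=R_i/R_{i_0}$ and $z_j=S_j/S_{j_0}$.

We show by induction from the roots that $z_{v'}\le\eta z_v$ whenever $v'$ is a child of $v$. The other endpoint of $e(v)$ has $z\le1$, so $X_{e(v)}\le X_0z_v$. By (18),

$$X_0z_vz_{v'}=X_{e(v')}\le\eta X_{e(v)}^2\le\eta X_0^2z_v^2,$$

which completes the induction, since $X_0\le1$.

The sum of $z$ over the rows of $C$ thus lies in $[1,3/2]$, and so does its sum over the columns. The margin at $v$, meaning $r_v$ or $s_v$, therefore lies between $\frac23\gamma z_v$ and $\gamma z_v$.

Since $r(C)=s(C)$, the equations (1) have a unique solution on the tree $C$. Its value on $e(v)$ is the signed sum of the margins at $v$ and its descendants, with signs alternating by generation. Hence

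$$\lambda_{e(v)}\ge\gamma z_v\big(\tfrac23-(I+J)\eta\big)=\gamma z_v/6>0.\qquad∎$$

Now take any closed bounded face, with active forest $F$, and let $U$ *minimize* $w$ on it. The active forest $F'$ of $U$ contains $F$.

For a component $C$ of $F'$, add $t$ to $x_i$ on its rows and subtract $t$ from $y_j$ on its columns. This stays in the face for small $t$ of either sign, so minimality gives $r(C)=s(C)$. By Lemma 4, $U$ is a Kuhn–Tucker point with positive multipliers on all of $F'$.

If $F'\ne F$, then by (2) a move toward the relative interior of the face would decrease $w$. Hence $F'=F$. Every bounded face therefore has a Kuhn–Tucker point in its relative interior, and by (iii) every vertex is a local maximum. Q.E.D.

## Lower bound for most tables.

A large mean could be due to rare tables. The next result shows that almost all large tables have many local maxima.

**Theorem 3.** *Let $P$ be uniform, let $N=\min(I,J)\to\infty$, and let $\kappa=o(N^{1/3})$. Then $\Pr\{L\ge2^\kappa\}\to1$.*

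**Proof.** We may assume $\kappa\to\infty$. Use the exponential table $X$, and put

$$\varepsilon=\frac{2\kappa}{IJ},\qquad\delta=\sqrt{3(I+J)\varepsilon}\le\sqrt{12\kappa/N}.$$

Call a cell *small* if $X_{ij}\le\varepsilon$, and call a row or column a *line*. The number $n$ of small cells is binomial, with mean asymptotic to $2\kappa$. The mean number of pairs of small cells sharing a line is at most $IJ(I+J)\varepsilon^2=o(1)$. So, with probability tending to one, $\kappa+1\le n\le3\kappa$ and no two small cells share a line.

Condition on a set $Z$ of small cells with these properties. Then $n\delta\to0$, and the other entries are independent copies of $\varepsilon$ plus a standard exponential.

Let $\mathcal G$ be the event that $w^*\le3(I+J)$ and that some entry outside all lines through small cells is at least one. Its unconditional probability tends to one, by (16) and because $n=o(N)$.

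A *choice* $\sigma$ declares one of the two lines through each small cell *suppressed*, and the other *retained*. Let $\Omega_\sigma$ be the compact set of nonnegative matrices $U\le X$, of rank at most one, in which each suppressed line has total at most $\delta$. Let $U^\sigma$ be a measurably chosen maximizer of $w$ on $\Omega_\sigma$. Call a small cell *bad* for $\sigma$ if its retained line has total at most $\delta$ in $U^\sigma$.

**Lemma 5.** *For large $N$, each choice $\sigma$ and each small cell $(i,j)$ satisfy*

$$\Pr\{\mathcal G\text{ holds and }(i,j)\text{ is bad for }\sigma\mid Z\}\le4\delta.$$

**Proof.** We remove a line and reinsert it, as in the cavity method of statistical physics. By symmetry, suppose that row $i$ is retained. Let $U^\circ=w^\circ r^\circ s^{\circ\prime}$ maximize $w$ over the members of $\Omega_\sigma$ that vanish on row $i$ and column $j$. Choose it as a function of the entries outside those two lines. On $\mathcal G$ we have $w^\circ\ge1$. Put

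$$Y=\min_{q:\,s^\circ_q>0}X_{iq}/s^\circ_q .$$

These entries of row $i$ are independent of $s^\circ$ and have densities at most one. A union bound gives $\Pr\{Y\le y\mid Z\}\le y$.

Insert $Ys^{\circ\prime}$ as row $i$ of $U^\circ$, and then divide each suppressed column by $1+Y/w^\circ$. The result has rank one and lies under $X$. Suppressed columns regain their old totals, and suppressed rows do not increase, so the result lies in $\Omega_\sigma$. On $\mathcal G$ the suppressed columns have $s^\circ$-mass at most $n\delta\le1/2$. Hence

$$w(U^\sigma)\ge w^\circ+Y/2.$$

If $(i,j)$ is bad, setting its two lines to zero in $U^\sigma$ shows that $w(U^\sigma)\le w^\circ+2\delta$. Thus $Y\le4\delta$. ∎

Suppose that $\mathcal G$ holds and that $\sigma$ has no bad cell. At each small cell,

$$U^\sigma_{i+}\,U^\sigma_{+j}=w(U^\sigma)\,U^\sigma_{ij}\le\delta^2 .$$

The retained line has total greater than $\delta$, so the suppressed line has total less than $\delta$. All the added constraints are therefore slack, and $U^\sigma$ is a local maximum among nonnegative rank one matrices under $X$. It is positive, since a zero line could be raised. It also determines $\sigma$, because the suppressed line at each small cell is the one with the smaller total.

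By Lemma 5 and Markov's inequality, the conditional probability that $\mathcal G$ holds and more than half the choices have a bad cell is at most $8n\delta=o(1)$. Averaging over $Z$ gives $L\ge2^{n-1}\ge2^\kappa$ with probability tending to one. Q.E.D.

**Remark.** For square tables the mean of $L$ is exponential in $N$, but Theorem 3 gives only a stretched exponential bound for most tables. I have not determined the typical growth rate. The planar maps enter through the generating function identity of Lemma 2, and I do not have a bijective explanation for them. Finally, a step of Levin's algorithm can cross a valley between two local maxima, so these counts do not decide his conjecture about that algorithm.
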